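\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{conseq}{Corollary}[section]
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{agreement}{Convention}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\ba}{\mathbf a}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Minimax robust estimation in the ARCH($p$) model and a fourth-moment transition in the admissible fraction of outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary ARCH($p$) process $y_t=\sigma_t\varepsilon_t$ with unknown innovation law is observed after an adversary has replaced a fraction $\gamma$ of the sample. We assume an upper bound on $E|y_t|^{2q}$ and lower bounds on the intercept and on $E|\varepsilon_t^2-1|$. For $q>2$ we find the minimax Euclidean error for the lag coefficients, up to constants, for all $\gamma$ and all $p\le n$. The cost of contamination is $\gamma^{1-1/q}$, whatever the order. For $1<q\le2$ the same cost holds up to a logarithm. The sum of the coefficients behaves differently. For $q>2$ and $p=o(n)$ it can be estimated uniformly consistently if and only if $\gamma\sqrt p\to0$. For $1<q\le2$, and $n$ above a power of $p$, the critical fraction drops to $p^{-1+o(1)}$.
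\end{abstract}

\section{Introduction.}

Financial returns are commonly described by models whose conditional variance depends on past observations. The oldest of these is due to Engle \cite{Engle}.

\begin{definition}
An ARCH($p$) process is the stationary causal solution of
\begin{equation}\label{arch}
y_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=a_0+a_1y_{t-1}^2+\ldots+a_py_{t-p}^2,\qquad t\in\mathbb Z.
\end{equation}
The $\varepsilon_t$ are i.i.d.\ with unknown law, $E\varepsilon_t=0$ and $E\varepsilon_t^2=1$. The parameters satisfy $a_0>0$, $a_j\ge0$ and $A:=a_1+\ldots+a_p<1$. We write $\ba=(a_1,\ldots,a_p)$ and call $A$ the persistence.
\end{definition}

Slowly decaying volatility calls for large $p$. Large orders are awkward for robust estimation, because one wrong observation enters $p+1$ consecutive residuals.

Sorokin \cite{S} studied minimum distance and generalized M-estimators built from the residual empirical process. He proved that they stay close to the true value when independent outliers are rare enough \cite[Theorem 2.1]{S}. There the order is fixed, the innovations have a smooth density, and global identification is assumed. His proof counts every affected residual, so a fraction $\gamma$ of outliers costs a multiple of $p\gamma$. The same count limits the breakdown value of affine equivariant regression methods in an AR($p$) model to $1/(2p+2)$, see \cite[Section 2.7]{RR}.

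Other robust estimators for heteroscedastic models of fixed order are studied in \cite{MRT}, \cite{MY} and \cite{Hill}. In particular, Muler and Yohai \cite{MY} limit the propagation of outliers by truncating inside the volatility recursion. Matching bounds are known for Gaussian linear regression with independent rows and adversarially corrupted coordinates \cite{DDKLP}. We know of no such result for ARCH models. Our aim is to decide how much of the dependence on $p$ is unavoidable.

Fix $q>1$ and $M\ge1$. Let $\cP_p(q,M)$ be the class of ARCH($p$) processes that satisfy the following condition.
\begin{condition}\label{cond}
$$
a_0\ge 1/M,\qquad E|y_0|^{2q}\le M,\qquad E|\varepsilon_0^2-1|\ge1/M.
$$
\end{condition}
No density or mixing property is required. The value $q=2$ corresponds to a bounded fourth moment of the returns.

\begin{definition}
Let $p\le n$, $I=\{1-p,\ldots,n\}$ and $0\le\gamma\le1$. A $\gamma$-contamination is any random vector $(z_t)_{t\in I}$ such that $z_t\ne y_t$ for at most $\gamma n$ indices. The positions and values of the outliers may depend on the whole trajectory. Only $(z_t)$ is observed.
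\end{definition}

\begin{definition}
For $0<\alpha\le1/4$, the minimax error $R_\alpha(n,p,\gamma)$ is the infimum of those $x$ for which some estimator satisfies $P(\|\hat\ba-\ba\|>x)\le\alpha$ for all processes in $\cP_p(q,M)$ and all $\gamma$-contaminations. Here $\|\cdot\|$ is the Euclidean norm. Given sequences $p=p_n$ and $\gamma=\gamma_n$, the persistence is estimable if there are estimators with $\hat A-A\to0$ in probability, uniformly over the same processes and contaminations.
\end{definition}

We prove two main results. In both, the lower bounds require $M$ to exceed a constant $M_0(q)$.

The first (Theorem \ref{thm_coef}) says that for $q>2$
$$
R_\alpha(n,p,\gamma)\asymp\gamma^{1-1/q}+r_{n,p},\qquad
r_{n,p}:=\begin{cases}(p/n)^{1/2},&p^2\le n,\\[2pt]
\bigl(n^{-1}\log(ep^2/n)\bigr)^{1/4},&p^2>n,\end{cases}
$$
with constants free of $n$, $p$ and $\gamma$. The term $r_{n,p}$ is the rate familiar from Gaussian regression over a simplex \cite{Tsybakov}. The term $\gamma^{1-1/q}$ is what contamination costs in estimating a single mean with $q$ moments. So the order adds nothing to this cost, even when $p\gamma$ is large and every residual may be affected. For $1<q\le2$ we obtain the same contamination term up to a logarithm.

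The second (Theorem \ref{thm_pers}) gives the fraction of outliers that the persistence can bear.
\begin{itemize}
\item Let $q>2$ and $p=o(n)$. Then $A$ is estimable if and only if $\gamma\sqrt p\to0$.
\item Let $1<q\le2$. Then $A$ is estimable if $\gamma p\to0$ and $p^{q/(q-1)}\log n=o(n)$. It is not estimable, however large $n$ is, if $p\to\infty$ and $\gamma\ge p^{-1+\rho}$ for some $\rho>0$.
\end{itemize}
The same statements hold for the intercept $a_0$, which \cite{S} normalizes to one. Thus the restriction $\gamma\ll1/p$ suggested by counting residuals is essentially necessary up to and including the fourth moment. Under any higher moment bound the exponent jumps from $1$ to $1/2$.

The upper bound for $q>2$ rests on a maximal inequality for weighted residual sums that is uniform over all contaminations (Theorem \ref{thm_max}). It takes the place of the maximal inequality in \cite{S}. The lower bound for $q\le2$ rests on two ARCH processes with different persistence whose paths agree outside a fraction $p^{-1+\rho}$ of the times (Theorem \ref{thm_coupling}).

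Our estimators use $\gamma$, $q$, $M$ and the level $\alpha$, and we make no claim of computational efficiency. The lower bounds use outliers that depend on the process.

Put
$$
X_t=y_t^2,\quad Z_t=z_t^2,\quad \xi_t=\varepsilon_t^2,\quad h_t=\sigma_t^2,\quad \eta_t=X_t-h_t,\quad \mu=EX_t=\frac{a_0}{1-A}.
$$
Condition \ref{cond} gives $1/M\le\mu\le M$, $1-A\ge M^{-2}$, $Eh_t^q\le M$ and $E\xi_t^q\le M^{q+1}$.

\begin{agreement}
We write $\av{x_t}=n^{-1}\sum_{t=1}^nx_t$, $(v*x)_t=\sum_jv_jx_{t-j}$ and $\wt Y=Y-EY$. We put $\bar q=\min(q,2)$ and $\nu=1-1/\bar q$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $q$, $M$ and $\alpha$. The symbols $O_P$ and $o_P$ are uniform over the class and over contaminations.
\end{agreement}

Section \ref{sec_stat} proves the statistical results, for the coefficients in \ref{sec_coef} and for the persistence in \ref{sec_pers}. Section \ref{sec_prob} contains the probabilistic results used there: dependence and anti-concentration bounds in \ref{sec_dep}, the maximal inequality in \ref{sec_max}, and the coupling in \ref{sec_coup}.

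\section{Robust estimation.}\label{sec_stat}

We first fix a bounded residual function. Put $b=1/(4M)$. Choose $\lambda=\lambda(q,M)\ge4$ so that $E\xi_0\one\{\xi_0>\lambda/4\}\le1/4$ throughout the class. Then
\begin{equation}\label{window}
P(1/2\le\xi_0\le\lambda/4)\ge1/\lambda .
\end{equation}
Define
$$
\psi(x,s)=\min\Bigl\{\frac{x}{\max(s,b)},\lambda\Bigr\}-1,\qquad x\ge0,\ s\in\mathbb R.
$$
This function takes values in $[-1,\lambda-1]$. It is nonincreasing and $(\lambda/b)$-Lipschitz in $s$. The function $c\mapsto E\min(\xi_0,\lambda c)-c$ is positive at $1/2$ and nonpositive at $1$, so it has a zero $c_*\in[1/2,1]$. Hence the variables
$$
g_t:=\psi(X_t,c_*h_t)=\min(\xi_t/c_*,\lambda)-1
$$
are i.i.d.\ and centred. If $h_t\le H$ and $1/2\le\xi_t\le\lambda/4$, then
\begin{equation}\label{slope}
|\psi(X_t,c_*h_t+f)-g_t|\ge\frac{\min(|f|,b)}{8H}\qquad\text{for all }f\in\mathbb R.
\end{equation}
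Indeed, $|s-c_*h_t|\le b$ implies $\max(b,h_t/4)\le s\le2h_t$. For such $s$ we have $\psi(X_t,s)=X_t/s-1$ and $X_t/s^2\ge1/(8H)$.

For lower bounds we use a version of the two-point argument of \cite{DL}.

\begin{lemma}\label{lem_two}
Suppose that two processes $y,y'$ of the class can be coupled so that $P(y_t\ne y_t')\le\gamma/20$ for $t\in I$. Suppose that the values of a parameter for $y$ and $y'$ are at distance $d$. Then no estimator has error less than $d/2$ with probability at least $3/4$ for both processes and all $\gamma$-contaminations.
\end{lemma}
\textbf{Proof.} By Markov's inequality, with probability at least $9/10$ the samples differ in at most $\gamma n$ places. Put $z=y$ on this event and $z=y'$ otherwise. Then $z$ is a $\gamma$-contamination of $y'$, while $y$ is a $\gamma$-contamination of itself. If the estimator had the stated property, then with positive probability it would be within less than $d/2$ of both values on the same data. $\Box$

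In the examples below it is enough to specify the squares $X_t$. We then take $y_t=\pm\sqrt{X_t}$ with independent symmetric signs, common to both processes.

\subsection{The coefficients.}\label{sec_coef}

\begin{thm}\label{thm_coef}
Let $1\le p\le n$ and $0\le\gamma\le1$.

i) If $q>2$, then $R_\alpha(n,p,\gamma)\le C(\gamma^{1-1/q}+r_{n,p})$.

ii) If $1<q\le2$, then $R_\alpha(n,p,\gamma)\le C\bigl(\gamma\log(e/\gamma)+\sqrt{\log(2p)/n}\,\bigr)^{1-1/q}$.

iii) If $q>1$ and $M\ge M_0(q)$, then $R_\alpha(n,p,\gamma)\ge c(\gamma^{1-1/q}+r_{n,p})$.
\end{thm}

Write $r=r_{n,p}$ and $S_0=\min(\sqrt p,1/r)$. Then $S_0=\sqrt p$ if $p^2\le n$, and $S_0=1/r$ otherwise. Substitution in the two cases gives
\begin{equation}\label{balance}
\tfrac12nr^2\le S_0^2\log(ep/S_0^2)\le nr^2 .
\end{equation}

\textbf{Proof of i).} We use constants $Q\ge1$, $\rho\le1/2$, $T_0\ge1$ and $\tau\le1$, to be chosen in this order. Put $\kappa=\rho/(3\sqrt Q)$ and $\delta=\gamma^{1-1/q}+r$. If $\delta>\tau$, the estimator $\hat\ba=0$ suffices. So let $\delta\le\tau$.

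\emph{Step 1. The estimator.} Put
$$
T=\delta^{-1/(q-1)},\qquad S=\min(\sqrt p,\tau/\delta)\ge1,\qquad m=\lceil S^2/\kappa^2\rceil .
$$
Let $\bar Z_t=Z_t\wedge T$, and let $\hat\mu$ be the point of $[1/M,M]$ nearest to $\av{\bar Z_t}$. Let $\mathcal N$ be the set of pairs $(u,v)$ with
$$
u\in\kappa\mathbb Z,\quad |u|\le2+MS,\qquad v\in(S/m)\mathbb Z^p,\quad\|v\|_1\le S,\quad\|v\|\le2 .
$$
There are at most $\binom{2p+m}{m}$ such vectors $v$. Since $S\le S_0$ and $x\log(ep/x)$ increases on $(0,p]$, (\ref{balance}) gives
\begin{equation}\label{entropy}
\log(2|\mathcal N|)\le C_\kappa S^2\log(ep/S^2)\le C_\kappa n\delta^2,
\end{equation}
where $C_\kappa$ does not depend on $T_0$ or $\tau$.

Let $\chi(x)=\max(-1,\min(x,1))$. Let $\Theta$ consist of all $\theta=(\theta_0,\ldots,\theta_p)$ with $1/(2M)\le\theta_0\le M$, $\theta_j\ge0$ and $\sum_{j\ge1}\theta_j\le1$. Define
\begin{gather*}
w_t=w_t(u,v)=\chi\bigl(u+(v*(Z\wedge T_0))_t\bigr),\\
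W_n(\theta;u,v)=\Bigl\langle w_t\,\psi\Bigl(Z_t,\ \theta_0+\sum_{j=1}^p\theta_j(\bar Z_{t-j}-\hat\mu)\Bigr)\Bigr\rangle .
\end{gather*}
Let $\hat\theta$ minimize $\max_{\mathcal N}|W_n(\theta;u,v)|$ over $\Theta$, and put
$$
\hat a_j=\hat\theta_j\,\hat\mu/\hat\theta_0,\qquad j=1,\ldots,p .
$$
Note that $\|\hat\ba\|_1\le2M^2$. The target of $\hat\theta$ is $\theta^*=(c_*\mu,c_*\ba)\in\Theta$.

\emph{Step 2. A good event.} Put $L_t=(X_t-T_0)^+$. For $(u,v)\in\mathcal N$ put
$$
\bar u=u+E(X_0\wedge T_0)\sum_jv_j,\qquad F_t=\bar u+(v*\wt X)_t .
$$
There is $c_1=c_1(q,M)\in(0,1]$ such that $P(|F_0|\ge4c_1)\ge c_1$ whenever $\|(\bar u,v)\|\ge1/2$. If $\|v\|$ is below a small constant, this follows from (\ref{burk}) and Chebyshev's inequality. Otherwise it follows from Lemma \ref{lem_small}. Take $c_2$ and $H$ from Corollary \ref{cor_inf}. As there, call $t$ \emph{informative} for $F$ if
$$
|F_t|\ge3c_1,\qquad h_t\le H,\qquad 1/2\le\xi_t\le\lambda/4 .
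$$
We claim that each of the following events can be given probability at least $1-\alpha/4$.
\begin{itemize}
\item[(a)] $n^{-1}\sum_{s\in I}\wt X_s^2\le Q$.
\item[(b)] $\av{|(v*\wt L)_t|}\le\rho$ for all $(u,v)\in\mathcal N$.
\item[(c)] Every $F$ with $\|(\bar u,v)\|\ge1/2$ has at least $c_2n$ informative indices.
\item[(d)] $n^{-1}\sum_{s\in I}|\bar Z_s-X_s|+|\hat\mu-\mu|+\max_{\mathcal N}|\av{w_tg_t}|\le C\delta$.
\end{itemize}
For (a) take $Q$ large. By Lemmas \ref{lem_conc}, \ref{lem_tail} and (\ref{entropy}), the maximum in (b) has expectation at most $2\omega(T_0)+C'_\kappa\tau$. So (b) is ensured by taking $T_0$ large and then $\tau$ small. By Corollary \ref{cor_inf}, (c) fails with probability at most $C'_\kappa\tau$. We also require $\tau T_0\le\rho$.

For (d), observe that
\begin{equation}\label{trunc}
|Z_s\wedge T-X_s|\le T\one\{Z_s\ne X_s\}+T^{1-q}X_s^q ,
\end{equation}
and that $\gamma T\le\delta=T^{1-q}$. Also $E|\av{X_t}-\mu|\le Cn^{-1/2}\le C\delta$. Finally, put $D=Z\wedge T_0-X\wedge T_0$. This vector has at most $\gamma n$ nonzero entries, each bounded by $T_0$. Theorem \ref{thm_max} and (\ref{entropy}) give
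$$
E\max_{\mathcal N}|\av{w_tg_t}|\le C\bigl(\gamma\sqrt{\log(e/\gamma)}+\delta\bigr)\le C\delta .
$$
Markov's inequality yields (d). From now on we work on the intersection of (a)--(d).

\emph{Step 3. The criterion is small at $\hat\theta$.} Put
$$
f_t(\theta)=\theta_0-\theta_0^*+\sum_{j\ge1}(\theta_j-\theta_j^*)\wt X_{t-j},\qquad
s_t(\theta)=g_t-\psi(X_t,c_*h_t+f_t(\theta)).
$$
By (d) and the properties of $\psi$, we have $|W_n(\theta;u,v)+\av{w_ts_t(\theta)}|\le C\delta$ on $\Theta\times\mathcal N$. Since $s_t(\theta^*)=0$ and $\hat\theta$ is a minimizer,
\begin{equation}\label{upper}
\max_{\mathcal N}|\av{w_ts_t(\hat\theta)}|\le C\delta .
\end{equation}

\emph{Step 4. Identification.} Put $\Delta=\|\hat\theta-\theta^*\|\le M+2$, and suppose that $\Delta\ge2\delta/\tau$. Write $\hat\theta-\theta^*=\Delta(u^\circ,v^\circ)$ and $F_t^\circ=f_t(\hat\theta)/\Delta$. Then $\|v^\circ\|_1\le\min(\sqrt p,2/\Delta)\le S$.

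We approximate $v^\circ$ by Maurey's sampling method \cite{Pisier}. Let $v$ be the mean of $m$ independent vectors, each equal to $S\sign(v_j^\circ)$ times the $j$th basis vector with probability $|v_j^\circ|/S$, and to zero otherwise. With the data fixed, the expectations of $\|v-v^\circ\|^2$ and $\av{((v-v^\circ)*\wt X)_t^2}$ are at most $\kappa^2$ and $\kappa^2Q$. So some realization satisfies
$$
\|v-v^\circ\|\le2\kappa,\qquad\av{|((v-v^\circ)*\wt X)_t|}\le2\kappa\sqrt Q .
$$
Choose $u\in\kappa\mathbb Z$ with $|\bar u-u^\circ|\le\kappa$. Then $(u,v)\in\mathcal N$, $\|(\bar u,v)\|\ge1/2$ and $\av{|F_t-F_t^\circ|}\le\rho$. Moreover,
$$
w_t=\chi(F_t^\circ+e_t),\qquad e_t:=F_t-F_t^\circ-(v*\wt L)_t+(v*D)_t .
$$
Since $\av{|(v*D)_t|}\le ST_0\gamma\le\tau T_0\le\rho$, we have $\av{|e_t|}\le3\rho$.

The number $s_t(\hat\theta)$ is zero or has the sign of $F_t^\circ$, and $|s_t(\hat\theta)|\le(\lambda/b)\Delta|F_t^\circ|$. If $w_t$ has the opposite sign, then $|F_t^\circ|\le|e_t|$. Hence for all $t$
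$$
w_ts_t(\hat\theta)\ge-(\lambda/b)\Delta|e_t| .
$$
At least $(c_2-4\rho/c_1)n$ informative indices also satisfy $|F_t-F_t^\circ|\le c_1$ and $|e_t|\le c_1$. At these indices $|F_t^\circ|\ge2c_1$, the weight $w_t$ has the sign of $F_t^\circ$, and $|w_t|\ge c_1$. By (\ref{slope}), $w_ts_t(\hat\theta)\ge c_3\Delta$ there, with $c_3=c_3(q,M)>0$. Therefore
$$
\av{w_ts_t(\hat\theta)}\ge\Delta\bigl[c_3(c_2-4\rho/c_1)-3\rho\lambda/b\bigr]\ge c_2c_3\Delta/2,
$$
provided that $\rho=\rho(q,M)$ was chosen small enough.

With (\ref{upper}) this shows that $\Delta\le C\delta$ in all cases. By (d) it follows that $|\hat\mu/\hat\theta_0-1/c_*|\le C\delta$, and so $\|\hat\ba-\ba\|\le C\delta$. $\Box$

\medskip
\textbf{Proof of ii).} Here we compare candidates in pairs, following Yatracos \cite{Yatracos}. Let $x=\gamma\log(e/\gamma)+\sqrt{\log(2p)/n}$. We may assume $x\le1$. Put
$$
\delta=x^\nu,\qquad T=x^{-1/q},\qquad m=\lceil1/x\rceil,\qquad \bar Z_t=\delta\lfloor(Z_t\wedge T)/\delta\rfloor .
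$$
By (\ref{trunc}),
\begin{equation}\label{trunc2}
E\,n^{-1}\sum_{s\in I}|\bar Z_s-X_s|\le C\delta .
\end{equation}
For a sequence $Y$ write $h_t(\theta;Y)=\theta_0+\sum_{j=1}^p\theta_jY_{t-j}$. Now let $\Theta$ consist of all $\theta$ with $\theta_0\in\delta\mathbb Z\cap[0,M]$, $\theta_j\in m^{-1}\mathbb Z_+$ for $j\ge1$, and $\sum_{j\ge1}\theta_j\le1$. Then $\log(2|\Theta|)\le C\log(2p)/x\le Cnx$.

Some $\theta^*\in\Theta$ satisfies
\begin{equation}\label{approx}
E|h_0(\theta^*;X)-h_0|\le C\delta .
\end{equation}
To see this, let $v$ be the mean of $m$ independent vectors, each equal to the $j$th basis vector with probability $a_j$ and to zero otherwise. The von Bahr--Esseen inequality gives $E|((v-\ba)*\wt X)_0|\le Cm^{-\nu}$. Fix a realization of $v$ with this property, and take $\theta_0^*$ within $\delta$ of $\mu(1-\|v\|_1)$.

Let $\hat\theta$ minimize over $\Theta$ the criterion
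$$
K_n(\theta)=\max_{\theta',\theta''\in\Theta}\bigl|\av{w_t(\bar Z_t-h_t(\theta;\bar Z))}\bigr|,\qquad
w_t=\sign\bigl(h_t(\theta';\bar Z)-h_t(\theta'';\bar Z)\bigr),
$$
and put $\hat a_j=\hat\theta_j$.

The sequence $\bar Z$ is obtained from the truncated and rounded clean sequence by overwriting at most $\gamma n$ places, each with one of at most $2/x$ values. There are at most $(4e/\gamma^2)^{\gamma n}\le e^{Cnx}$ such patterns. For each fixed pattern the signs $w_t$ are predictable. Lemma \ref{lem_mart}, applied to all patterns and all pairs, gives $E\max|\av{w_t\eta_t}|\le C\delta$. With (\ref{trunc2}) and (\ref{approx}) we get $EK_n(\theta^*)\le C\delta$.

The choice $(\theta',\theta'')=(\hat\theta,\theta^*)$ shows that
$$
\av{|h_t(\hat\theta;\bar Z)-h_t(\theta^*;\bar Z)|}\le K_n(\hat\theta)+K_n(\theta^*)\le2K_n(\theta^*).
$$
By (\ref{trunc2}) we may replace $\bar Z$ by $X$ here. By Lemma \ref{lem_conc} we may then replace the average by its expectation, uniformly over $\Theta$. Each step costs at most $C\delta$ in mean. So the nonrandom function $d(\theta)=E|h_0(\theta;X)-h_0|$ satisfies $Ed(\hat\theta)\le C\delta$. Lemma \ref{lem_small} gives $d(\hat\theta)\ge c\|\hat\ba-\ba\|$, and Markov's inequality completes the proof. $\Box$

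\medskip
\textbf{Proof of iii).} Let $\gamma>0$ and $\pi=\gamma/40$. Let $\xi_t$ equal $0$ or $2$ with equal probabilities. Obtain $\zeta_t$ from $\xi_t$ by replacing it, independently with probability $\pi$, by $2\pi^{-1/q}$. Consider
$$
X_t=\xi_t(1+X_{t-1}/8),\qquad X_t'=\zeta_t(1+X_{t-1}'/8).
$$
Since $\|\zeta_t\|_{L^q}\le4$, both processes have $L^q$ norm at most $8$ and belong to the class for large $M$. Their coefficients are $a_1=1/8$ and $a_1'=E\zeta_0/8\ge a_1+\pi^{1-1/q}/8$. If $X_t\ne X_t'$, then $\xi$ has had no zero since the last replacement. This has probability at most $2\pi$. Lemma \ref{lem_two} gives $R_\alpha\ge c\gamma^{1-1/q}$.

For the other term take Gaussian innovations, $\mu=1$, and $A$ below a small constant $c_0$. These processes belong to the class and have bounded $EX_0^2$. For $h\ge1/2$ the Kullback divergence of $N(0,h)$ from $N(0,1)$ is at most $(h-1)^2$. By the chain rule, convexity and (\ref{burk}), the divergence of the sample from an i.i.d.\ $N(0,1)$ sample is at most $Cn\|\ba\|^2$.

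Let $k=\lfloor S_0^2/4\rfloor$, and suppose first that $k$ exceeds a large absolute constant. By \cite[Lemma 4.10]{Massart} there are at least $\exp\{ck\log(p/k)\}$ subsets $J\subset\{1,\ldots,p\}$ of size $k$ whose pairwise symmetric differences exceed $k/2$. By (\ref{balance}), $k\log(p/k)\ge cnr^2$. The vectors $\ba=c_0rk^{-1/2}\one_J$ have $A\le c_0$, norm $c_0r$ and mutual distances at least $c_0r/\sqrt2$. For small $c_0$, Fano's inequality gives $R_\alpha\ge cr$.

Otherwise $p$ or $n$ is bounded, and $r\le Cn^{-1/2}$. Then apply Pinsker's inequality to $\ba=0$ and $\ba=(c_0n^{-1/2},0,\ldots,0)$. $\Box$

\subsection{The persistence.}\label{sec_pers}

\begin{thm}\label{thm_pers}
Let $M\ge M_0(q)$, $p=p_n\le n$ and $\gamma=\gamma_n$.

i) Let $q>2$ and $p=o(n)$. The persistence is estimable if and only if $\gamma\sqrt p\to0$.

ii) Let $1<q\le2$. The persistence is estimable if $\gamma p\to0$ and $p^{q/(q-1)}\log n=o(n)$. It is not estimable if $p\to\infty$ and $\gamma\ge p^{-1+\rho}$ for some $\rho>0$.

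The same statements hold for the intercept $a_0$.
\end{thm}

If $\gamma\to0$ and $T\to\infty$ slowly enough, then $\hat\mu=\av{Z_t\wedge T}=\mu+o_P(1)$, by (\ref{trunc}) and Lemma \ref{lem_conc}. Since $a_0=\mu(1-A)$, the positive statements for $a_0$ follow from those for $A$. The examples for the negative statements separate both parameters.

\textbf{Proof of i).} \emph{Necessity.} Suppose that $\gamma\sqrt p$ is bounded below along a subsequence. Take Gaussian innovations, $\mu=1$ and $a_j=A/p$. At each time, couple the conditional law $N(0,h_t)$ of $y_t$ maximally with $N(0,1)$. This produces i.i.d.\ $N(0,1)$ variables $y_t'$, and by (\ref{burk})
$$
P(y_t\ne y_t')\le CE|h_t-1|\le CA/\sqrt p .
$$
For a small fixed $A>0$, Lemma \ref{lem_two} applies.

\emph{Sufficiency.} We estimate $E\eta_0^2$ and the long-run variance $E\eta_0^2/(1-A)^2$. This is enough, since $M^{-4}\le E\eta_0^2\le C$.

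Choose integers $\ell$ with $p/\ell\to0$, $\ell/n\to0$ and $\gamma\sqrt\ell\to0$. Choose $T\to\infty$ so slowly that $T^2(\gamma\sqrt\ell+\sqrt{\ell/n})\to0$. Choose $\Lambda\to\infty$ with $\Lambda\le T$ and $\Lambda\omega(T)\to0$, where $\omega$ is from Lemma \ref{lem_tail}. Put $\bar Z=Z\wedge T$.

Let $\Gamma_j=\mathrm{Cov}(X_0,X_j)$ and $\hat\Gamma_j=\av{\bar Z_t\bar Z_{t-j}}-\av{\bar Z_t}^2$. Contamination, truncation and sampling (Lemma \ref{lem_conc}) give the three terms of the bound
$$
E\max_{0\le j\le p}|\hat\Gamma_j-\Gamma_j|\le C\bigl(T^2\gamma+T^{1-q/2}+T\sqrt{\log(2p)/n}\,\bigr)\to0 .
$$
By (\ref{ma}), $\sum_j\Gamma_j^2\le C$. Theorem \ref{thm_coef} i), with $\alpha\to0$ slowly, provides $\hat\ba$ such that $\|\hat\ba-\ba\|=o_P(1)$ and $\|\hat\ba\|_1\le2M^2$. Hence
$$
\hat\Gamma_0-\sum_{j=1}^p\hat a_j\hat\Gamma_j=\Gamma_0-\sum_{j=1}^pa_j\Gamma_j+o_P(1)=E\eta_0^2+o_P(1).
$$

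Next, let $v_j=(2\ell)^{-1/2}$ for $1\le j\le\ell$ and $v_j=-(2\ell)^{-1/2}$ for $\ell<j\le2\ell$. Then $\|v\|=1$, $\|v\|_1=\sqrt{2\ell}$ and $\sum_jv_j=0$. Put
$$
\hat V=\frac1{n-2\ell}\sum_{t=2\ell+1}^n\min\{(v*\bar Z)_t^2,\Lambda\}.
$$
The function $\min(x^2,\Lambda)$ is $2\sqrt\Lambda$-Lipschitz. We make four replacements and record the mean absolute error of each.
\begin{itemize}
\item Replacing $\bar Z$ by $X\wedge T$ costs at most $C\sqrt\Lambda\,T\gamma\sqrt\ell$.
\item Replacing $X\wedge T$ by $X$ costs at most $2\sqrt\Lambda\,\omega(T)$, by Lemma \ref{lem_tail}.
\item Replacing the average by its expectation costs at most $C\sqrt{\Lambda\ell/n}$, by Lemma \ref{lem_conc}.
\item Removing the cut-off $\Lambda$ costs at most $C\Lambda^{1-q/2}$, by (\ref{burk}).
\end{itemize}
All four errors tend to zero. By (\ref{ma}), $\hat V=E\eta_0^2\,\|v*K\|^2+o_P(1)$. A shift by $k$ places changes $v$ by at most $2\sqrt{k/\ell}$ in norm, and $\sum_kkK_k\le p/(1-A)^2$. Therefore
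$$
\Bigl\|v*K-\frac v{1-A}\Bigr\|\le2\sum_kK_k\sqrt{k/\ell}\le C\sqrt{p/\ell}\to0 .
$$
So $\hat V=E\eta_0^2/(1-A)^2+o_P(1)$. $\Box$

\medskip
\textbf{Proof of ii).} For $q\le2$ and $M\ge100$ we have $\cP_p(2,100)\subset\cP_p(q,M)$. The negative statement therefore follows from Lemma \ref{lem_two} and Theorem \ref{thm_coupling}, applied with $\rho/2$.

For the positive statement, note that $p^2\log n=o(n)$. Choose integers $\ell\ge p$ and numbers $x$ such that
$$
p/\ell\to0,\quad\gamma\ell\to0,\quad \ell p\log n=o(n),\qquad x\sqrt\ell\to\infty,\quad x\sqrt p\to0 .
$$
Let $\Theta$ consist of all $\theta\in n^{-1}\mathbb Z_+^{p+1}$ with $\theta_0\le M$ and $\sum_{j\ge1}\theta_j\le1$. Then $\log|\Theta|\le Cp\log n$. Let $\theta^*$ be $c_*(a_0,\ba)$ rounded down to this grid. With $h_t(\theta;Y)$ as before, put $d_t=|h_t(\theta^*;X)-c_*h_t|$. Then $Ed_t\le Cp/n=o(x)$.

Split $\{1,\ldots,n\}$ into consecutive blocks $B$ of length $\ell$, and discard the remainder. Put
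$$
U_B(\theta,\theta')=\frac1\ell\sum_{t\in B}\sign\bigl(h_t(\theta;Z)-h_t(\theta';Z)\bigr)\,\psi(Z_t,h_t(\theta;Z)).
$$
Let $K_n(\theta)$ be the maximum over $\theta'\in\Theta$ of the fraction of blocks with $|U_B(\theta,\theta')|>2x$. Let $\hat\theta$ minimize $K_n$.

Call a block clean if neither it nor the $p$ preceding places contain an outlier. All but a fraction $O(\gamma\ell)$ of the blocks are clean. On a clean block, $U_B(\theta^*,\theta')$ differs by at most $C\ell^{-1}\sum_{t\in B}d_t$ from
$$
N_B(\theta')=\frac1\ell\sum_{t\in B}\sign\bigl(h_t(\theta^*;X)-h_t(\theta';X)\bigr)g_t .
$$
Given the past of $B$, the event $|N_B(\theta')|>x$ has probability at most $\lambda^2/(\ell x^2)\to0$. Apply Lemma \ref{lem_mart} to the conditionally centred indicators of these events. Since $\log|\Theta|=o(n/\ell)$, the fraction of blocks on which they occur is $o_P(1)$, uniformly in $\theta'$. Hence $K_n(\hat\theta)\le K_n(\theta^*)=o_P(1)$.

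By the monotonicity of $\psi$, on a clean block
$$
\frac1\ell\sum_{t\in B}\bigl|\psi(X_t,h_t(\hat\theta;X))-\psi(X_t,h_t(\theta^*;X))\bigr|=-U_B(\hat\theta,\theta^*)-U_B(\theta^*,\hat\theta).
$$
So the left side is at most $4x$ on all but a fraction $o_P(1)$ of the blocks.

For $\theta\ne\theta^*$ write $\theta-\theta^*=(u,v)$ and put
$$
\Delta(\theta)=\max\{\|v\|,\ |u|-2M\|v\|_1\},\qquad F_t^\theta=\frac{u+(v*X)_t}{\Delta(\theta)} .
$$
By Lemma \ref{lem_small} or Markov's inequality, $P(|F_0^\theta|\ge4c_1)\ge c_1$ for some $c_1=c_1(q,M)$. The lag coefficients of $F^\theta$ have $\ell_1$ norm at most $\sqrt p$. Our assumption on $n$ gives $\sqrt p\,(p\log n/n)^\nu\to0$. By Corollary \ref{cor_inf}, with probability tending to one every $F^\theta$ has at least $c_2n$ informative indices.

If $\hat\theta\ne\theta^*$, then at an informative index of $F^{\hat\theta}$ inequality (\ref{slope}) gives
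$$
\bigl|\psi(X_t,h_t(\hat\theta;X))-\psi(X_t,h_t(\theta^*;X))\bigr|\ge c\Delta(\hat\theta)-Cd_t .
$$
Summing over the non-exceptional blocks, we obtain $\Delta(\hat\theta)=O_P(x)$. Since $x\sqrt p\to0$, it follows that $\|\hat\theta-c_*(a_0,\ba)\|_1=o_P(1)$. Finally, $c_*=c_*a_0/\mu+c_*A$. Therefore
$$
\hat A:=\frac{\sum_{j\ge1}\hat\theta_j}{\hat\theta_0/\hat\mu+\sum_{j\ge1}\hat\theta_j}=A+o_P(1).\qquad\Box
$$

\section{Main probabilistic results.}\label{sec_prob}

\subsection{Dependence and anti-concentration bounds.}\label{sec_dep}

Throughout this subsection the process belongs to $\cP_p(q,M)$. Put $\mathcal F_t=\sigma\{\xi_s,\ s\le t\}$ and $\Pi_sY=E(Y|\mathcal F_s)-E(Y|\mathcal F_{s-1})$. Let $\ba^{*l}$ be the $l$-fold convolution of $\ba$, and let $K_k=\sum_{l\ge0}\ba^{*l}_k$. The $\eta_t$ are martingale differences, and $\wt X=\ba*\wt X+\eta$. Hence
\begin{equation}\label{ma}
\wt X_t=\sum_{k\ge0}K_k\eta_{t-k},\qquad\sum_{k\ge0}K_k=\frac1{1-A}\le M^2 .
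\end{equation}
If $q\ge2$, Burkholder's inequality gives, for every finitely supported $v$,
\begin{equation}\label{burk}
\|(v*\wt X)_0\|_{L^q}\le C\|v*K\|\le C\|v\| .
\end{equation}

As in \cite{S}, we follow the effect of the past through the Volterra expansion of \cite{GKL}. Put
$$
J^{(l)}_{s,t}=\sum_{s=t_0<t_1<\ldots<t_l=t}\ \prod_{i=1}^la_{t_i-t_{i-1}}\xi_{t_i},\qquad J_{s,t}=\sum_{l\ge0}J_{s,t}^{(l)},
$$
where $J^{(0)}_{s,t}=\one\{s=t\}$ and $a_j=0$ for $j>p$. If $X_s$ is changed by $x$ and the later innovations are kept, then $X_t$ changes by $xJ_{s,t}$. The variable $J_{s,t}^{(l)}$ is independent of $\mathcal F_s$, and
\begin{equation}\label{paths}
EJ_{s,t}^{(l)}=\ba_{t-s}^{*l},\qquad\|J_{s,t}^{(l)}\|_{L^q}\le C^l\,\ba_{t-s}^{*l} .
\end{equation}

\begin{lemma}\label{lem_mart}
Let $1<r\le2$. Let $(d_s^i)$, $i\le N$, be finite martingale difference sequences for one filtration, with $|d_s^i|\le U_s$. Then
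$$
E\max_i\Bigl|\sum_sd_s^i\Bigr|\le3(\log2N)^{1-1/r}\Bigl(\sum_sEU_s^r\Bigr)^{1/r}.
$$
\end{lemma}
\textbf{Proof.} For all real $y$ we have $\exp(y-|y|^r)\le1+y+|y|^r$. Put $V=\sum_s(U_s^r+E_{s-1}U_s^r)$, where $E_{s-1}$ is the conditional expectation given the past. Successive conditioning gives $E\exp(\pm x\sum_sd_s^i-x^rV)\le1$ for $x>0$. By Jensen's inequality, the expected maximum is at most $x^{-1}\log2N+x^{r-1}EV$. Take $x^r=\log(2N)/\sum_sEU_s^r$. $\Box$

The next two lemmas use the resampling of one innovation, as in \cite{Wu} and \cite{DF}.

\begin{lemma}\label{lem_conc}
Let $\Phi_1,\ldots,\Phi_N$ be functions on $\mathbb R_+^I$ with $|\Phi_i(x)-\Phi_i(x')|\le(S/n)\|x-x'\|_1$. Then
$$
E\max_i|\Phi_i(X)-E\Phi_i(X)|\le CS\Bigl(\frac{\log2N}n\Bigr)^\nu .
$$
\end{lemma}
\textbf{Proof.} Replace $\xi_s$ by an independent copy $\xi_s'$. This changes $X_t$ by $h_s(\xi_s'-\xi_s)J_{s,t}$. Hence
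$$
|\Pi_s\Phi_i(X)|\le\frac Sn\,k_s(X_s+h_s),\qquad k_s:=\sum_{t\in I,\ t\ge s}K_{t-s}.
$$
Here $k_s\le M^2$ and $\sum_sk_s\le2nM^2$. Apply Lemma \ref{lem_mart} with $r=\bar q$ to the partial sums of $\Phi_i-E\Phi_i=\sum_{s\le n}\Pi_s\Phi_i$, and pass to the limit. $\Box$

\begin{lemma}\label{lem_tail}
Let $q>2$ and $L_t=(X_t-T)^+$. Then $\|(v*\wt L)_0\|_{L^2}\le\omega(T)\|v\|$ for every finitely supported $v$. The function $\omega$ depends only on $q$ and $M$, and $\omega(T)\to0$ as $T\to\infty$.
\end{lemma}
\textbf{Proof.} Write $\wt L_t=\sum_{k\ge0}\Pi_{t-k}L_t$. For fixed $k$ the terms with different $t$ are orthogonal. So the norm in question is at most $\|v\|\sum_k\|\Pi_0L_k\|_{L^2}$.

Let $X'$ be obtained by resampling $\xi_0$. The event $B_k=\{X_k\vee X_k'>T\}$ has probability at most $2MT^{-q}$, and
$$
|\Pi_0L_k|\le\sum_{l\ge0}E\bigl(|X_0-X_0'|\,J_{0,k}^{(l)}\,\one_{B_k}\bigm|\mathcal F_0\bigr).
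$$
We bound the $L^2$ norm of the $l$th term in two ways, using (\ref{paths}). Dropping the indicator gives $C\ba_k^{*l}$. H\"older's inequality gives $C^{l+1}\ba_k^{*l}T^{1-q/2}$. Since $\sum_k\ba_k^{*l}=A^l$, we may take
$$
\omega(T)=C\sum_{l\ge0}(1-M^{-2})^l\min\{1,C^lT^{1-q/2}\}.
$$
This tends to zero by dominated convergence. $\Box$

Identification comes from a small-ball estimate in the sense of \cite{Mendelson}. For $q\le2$ moment comparison is not available. We perturb the law of the innovations instead, an idea taken from \cite{Chatterjee}.

\begin{lemma}\label{lem_small}
Let $q>1$. There is $c=c(q,M)>0$ such that for all $u\in\mathbb R$ and $v\in\mathbb R^p$
$$
P\bigl(|u+(v*X)_0|\ge c\|v\|\bigr)\ge c .
$$
\end{lemma}
\textbf{Proof.} Let $\|v\|=1$ and $Y=u+(v*X)_0$. Put $d_s=(v*K)_{-s}$ for $s<0$. Since $v=v*K-\ba*v*K$, we have $\|d\|\ge1/2$. After changing the sign of $(u,v)$ if necessary, $\|d^+\|>1/3$. So there are numbers $\pi_s\ge0$, finitely many of them nonzero, such that
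$$
\sum_s\pi_s^2\le1,\qquad\pi_sd_s\ge0,\qquad\sum_s\pi_sd_s\ge1/4 .
$$

Let $B_s$ be Bernoulli variables with means $\pi_s$, and let $\xi_s''$ be copies of $\xi_s$, all independent of each other and of the process. Put $\xi_s'=\xi_s\wedge\xi_s''$ if $B_s=1$, and $\xi_s'=\xi_s$ otherwise. Let $X'$, $h'$ and $Y'$ be generated by $\xi'$.

The law of $\xi_s\wedge\xi_s''$ has a density with values in $[0,2]$ relative to the law of $\xi_s$. So the likelihood ratio of the sequence $\xi'$ relative to $\xi$ has second moment at most $\prod_s(1+\pi_s^2)\le e$. Hence
\begin{equation}\label{contig}
P(|Y'|>x)\le\bigl(e\,P(|Y|>x)\bigr)^{1/2},\qquad x>0 .
\end{equation}

Subtracting the recursions gives $X_t-X_t'=\sum_{s\le t}(\xi_s-\xi_s')h_s'J_{s,t}$. We have $h_s'\ge1/M$ and $E(\xi_0-\xi_0'')^+\ge\frac12E|\xi_0-1|\ge1/(2M)$. Therefore
$$
E(Y-Y')=E(\xi_0-\xi_0'')^+\sum_s\pi_sd_s\,Eh_s'\ge\frac1{8M^2}.
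$$

We show that this mean cannot be carried by an event of very small probability. Since $h_s'\le h_s$,
$$
|Y-Y'|\le\sum_{l\ge0}V_l,\qquad V_l:=\sum_sB_sX_s\sum_j|v_j|J_{s,-j}^{(l)} .
$$
The sequence $d_s^{(l)}=(|v|*\ba^{*l})_{-s}$ has norm at most $A^l$. Thus $\|\sum_sB_sd_s^{(l)}\|_{L^2}\le\sqrt2A^l$. Condition on $(B_s)$ and use (\ref{paths}). This gives $EV_l\le CA^l$ and $\|V_l\|_{L^{\bar q}}\le C^{l+1}A^l$. So for every event $\mathcal E$
$$
E|Y-Y'|\one_{\mathcal E}\le C\sum_{l\ge0}(1-M^{-2})^l\min\{1,C^lP(\mathcal E)^\nu\}.
$$
The right side tends to zero with $P(\mathcal E)$. Take $x=1/(32M^2)$ and $\mathcal E=\{|Y|\vee|Y'|>x\}$. The left side is then at least $1/(16M^2)$, so $P(\mathcal E)\ge c$. By (\ref{contig}), $P(|Y|>x)$ is bounded below as well. $\Box$

\begin{conseq}\label{cor_inf}
Let $0<c_1\le1$ and $S\ge1$. Consider $N$ nonrandom affine forms $F_t=u+(v*X)_t$ with $v\in\mathbb R^p$, $\|v\|_1\le S$ and $P(|F_0|\ge4c_1)\ge c_1$. There are $c_2,H,C>0$, depending only on $q$, $M$ and $c_1$, with the following property. With probability at least $1-CS(\log(2N)/n)^\nu$, each form has at least $c_2n$ informative indices, that is, indices $1\le t\le n$ with
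$$
|F_t|\ge3c_1,\qquad h_t\le H,\qquad1/2\le\xi_t\le\lambda/4 .
$$
\end{conseq}
\textbf{Proof.} Put $\phi(x)=\min\{1,(|x|/c_1-3)^+\}$ and $B_t=\one\{1/2\le\xi_t\le\lambda/4\}$. Then
$$
\av{\phi(F_t)B_t}=\av{\phi(F_t)\wt B_t}+EB_0\,\av{\phi(F_t)} .
$$
By (\ref{window}), the expectation is at least $c_1/\lambda$. Apply Lemma \ref{lem_mart} to the first term. Apply Lemma \ref{lem_conc} to the second term and to $\av{h_t}$. With the stated probability, $\av{\phi(F_t)B_t}\ge c_1/(2\lambda)$ for all the forms and $\av{h_t}\le2M$. Take $H=8M\lambda/c_1$ and $c_2=c_1/(4\lambda)$. $\Box$

\subsection{A maximal inequality over all contaminations.}\label{sec_max}

Weights computed from contaminated data are not predictable, and every one of them may be altered. The next bound nevertheless does not involve $p$. As before, $\chi(x)=\max(-1,\min(x,1))$.

\begin{thm}\label{thm_max}
Let $g_1,\ldots,g_n$ be martingale differences with $|g_t|\le1$. For $i\le N$, let $(u_t^i)$ be a predictable real sequence and let $v^i\in\mathbb R^p$ be nonrandom with $\|v^i\|\le1$, where $p\le n$. Let $\mathcal D$ be the set of $D\in[-T,T]^I$ with at most $\gamma n$ nonzero entries. Then, with an absolute constant $C$,
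$$
E\max_{i\le N}\sup_{D\in\mathcal D}\bigl|\av{g_t\,\chi(u_t^i+(v^i*D)_t)}\bigr|
\le C\Bigl(T\gamma\sqrt{\log(e/\gamma)}+\sqrt{\frac{\log2N}n}\Bigr).
$$
\end{thm}
\textbf{Proof.} We use two theorems of Talagrand on his functional $\gamma_2$, see \cite[Sections 8.5 and 8.6]{Vershynin}.

First, suppose that a continuous process on $\mathcal D$ satisfies
$$
P(|Y_D-Y_{D'}|>x)\le2\exp\{-x^2/(2d(D,D')^2)\}
$$
for a pseudometric $d$. Then, with probability at least $1-2e^{-x^2}$,
$$
\sup_D|Y_D-Y_0|\le C\bigl(\gamma_2(\mathcal D,d)+x\,\mathrm{diam}(\mathcal D,d)\bigr).
$$
Second, for a bounded set $\mathcal T\subset\mathbb R^n$ with the Euclidean metric, $\gamma_2(\mathcal T)\le CE\sup_{x\in\mathcal T}\sum_tG_tx_t$, where the $G_t$ are independent standard normal variables.

Fix $i$, omit it from the notation, and put $Y_D=\sum_{t=1}^ng_t\chi(u_t+(v*D)_t)$. For nonrandom $D$ this is a martingale. By Azuma's inequality the first theorem applies with
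$$
d(D,D')=\min\Bigl\{\Bigl(\sum_{t=1}^n(v*(D-D'))_t^2\Bigr)^{1/2},\ 2\sqrt n\Bigr\}.
$$
The functional $\gamma_2$ is monotone in the metric. So the second theorem gives
$$
\gamma_2(\mathcal D,d)\le CE\sup_{D\in\mathcal D}\sum_{s\in I}D_sG_s',\qquad G_s':=\sum_{t=1}^nv_{t-s}G_t .
$$
Each $G_s'$ is centred normal with variance at most $1$. Hence for $y\ge0$ the last expectation is at most
$$
T\gamma ny+T\sum_{s\in I}E(|G_s'|-y)^+\le Tn\bigl(\gamma y+2e^{-y^2/2}\bigr).
$$
Take $y=\sqrt{2\log(1/\gamma)}$ (if $\gamma=0$, then $\mathcal D=\{0\}$). Apply Azuma's inequality also to $Y_0$. We obtain
$$
P\Bigl(\sup_D|Y_D|>C\bigl(Tn\gamma\sqrt{\log(e/\gamma)}+x\sqrt n\bigr)\Bigr)\le4e^{-x^2},\qquad x>0 .
$$
A union bound over $i$ and integration in $x$ finish the proof. $\Box$

\subsection{Two ARCH processes with almost the same paths.}\label{sec_coup}

Lemma \ref{lem_tail} requires $q>2$. When $q=2$, rare spikes of $\xi_t$ may carry a fixed share of its variance. Once the spikes are hidden, they act on the volatility as unobserved noise. The filter for such a volatility is approximately a GARCH recursion with a larger coefficient, a phenomenon studied by Nelson and Foster \cite{NF}. We turn this approximation into a coupling. The hidden noise is not Gaussian, so we give both processes spikes and match their higher cumulants, in the manner of the moment-matching lower bounds of \cite{LNS}.

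Fix an integer $k\ge2$ and a constant $c_0\in(0,1/8]$, which will be chosen to depend only on $k$. For large $p$ put
\begin{gather*}
\ell=p^{1-1/k},\qquad s=\sqrt{c_0/\ell},\qquad\pi=s^{2-2/k},\\
\varphi=1-\frac1\ell,\qquad\beta=\frac1{8\ell},\qquad\beta'=\beta+s^2,\qquad\vartheta=\varphi-\beta-\frac{s^2}2 .
\end{gather*}
In this subsection $O(x)$ denotes a quantity with $L^1$ norm at most $Cx$, where $C$ depends only on $k$ and $c_0$.

\begin{lemma}\label{lem_bulk}
Let $G$ be standard normal, let $\zeta$ be an independent exponential variable with mean $1$, and put $\zeta'=\zeta e^{sG}$. There is a function $G'$ of $(G,\zeta)$ that is standard normal, is independent of $\zeta'$, and satisfies
$$
G'=\Bigl(1+\frac{s^2}2\Bigr)G-s(\zeta'-1)+\frac{s^2}2(\zeta-1)G+O(s^3).
$$
\end{lemma}
\textbf{Proof.} Given $\zeta'$, the density of $G$ is proportional to $\exp(-x^2/2-sx-\zeta'e^{-sx})$. Its logarithmic derivative at $G$ equals $-G+s(\zeta-1)$. Let $G'$ be the image of $G$ under the increasing map that takes this conditional law to $N(0,1)$. Then $G'$ is standard normal and independent of $\zeta'$.

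Put $w=1+s^2\zeta'/2$ and $Y=wG-s(\zeta'-1)$. Given $\zeta'$, both $Y$ and $G'$ increase with $G$. So $E(|Y-G'|\mid\zeta')$ is the $L^1$ Wasserstein distance between the conditional law of $Y$ and $N(0,1)$.

For a 1-Lipschitz test function, the solution of Stein's equation is bounded by $2$ \cite[Lemma 2.4]{CGS}. After integration by parts, the Wasserstein distance from a smooth density $f$ to $N(0,1)$ is therefore at most $2\int|x+f'(x)/f(x)|f(x)\,dx$. Thus
$$
E|Y-G'|\le2E\Bigl|Y+\frac{-G+s(\zeta-1)}w\Bigr| .
$$
The expression under the modulus is $s^2\zeta'G-s(\zeta'-\zeta)+O(s^3)$. This is $O(s^3)$, because $\zeta'=\zeta+s\zeta G+O(s^2)$ and all the variables have bounded moments of every order. Finally, $Y$ has the stated expansion. $\Box$

\begin{lemma}\label{lem_spike}
For large $p$ there is a random vector $(G',U,G'',U')$ with the following properties. The variables $G'$ and $G''$ are standard normal, and $U,U'\ge0$. The variable $G'$ is independent of $U$, and $G''$ is independent of $U'$. Moreover,
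\begin{gather*}
P(U\ne0)+P(U'\ne0)=O(\pi),\qquad EU^2+EU'^2\le C_k/\ell,\\
\vartheta G'+\wt U=G''+\wt U'+O(s^3),
\end{gather*}
where $C_k$ depends only on $k$.
\end{lemma}
\textbf{Proof.} Solving a Vandermonde system, choose real $w_1,\ldots,w_k$ with
$$
\sum_jw_jj^2=1,\qquad\sum_jw_jj^l=0\quad(3\le l\le k+1).
$$
Put $u=s^{1/k}$ and $d=1-\vartheta^2\le3/\ell$. Let $U=\sum_jjuN_j$, where the $N_j$ are independent Poisson variables with means $dw_j^+/u^2$. Define the law of $U'$ in the same way, with the negative parts $w_j^-$. Since $d/u^2=O(\pi)$ tends to zero, the first two bounds hold.

Let $e^{\Psi_1}$ and $e^{\Psi_2}$ be the characteristic functions of $\vartheta G'+\wt U$ and $G''+\wt U'$, with independent summands. Then $\mathrm{Re}\,\Psi_{1,2}(x)\le-x^2/4$ and $|\Psi_2'(x)|\le C|x|$. Their difference is
$$
R(x):=\Psi_1(x)-\Psi_2(x)=\frac{dx^2}2+\frac d{u^2}\sum_jw_j\bigl(e^{ijux}-1-ijux\bigr).
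$$
By the choice of $w_j$, the Taylor terms of $R$ up to order $k+1$ vanish. Since $du^k=O(s^3)$,
$$
|R(x)|\le Cs^3|x|^{k+2},\qquad|R'(x)|\le Cs^3|x|^{k+1}.
$$
Consequently $(e^{\Psi_1(x)}-e^{\Psi_2(x)})/x$ and its derivative are bounded in modulus by $Cs^3(1+|x|)^{k+2}e^{-x^2/4}$.

Up to a constant factor, this function is the Fourier transform of the difference $F$ of the two distribution functions. By the Cauchy--Schwarz inequality and Plancherel's theorem,
$$
\int|F(y)|\,dy\le C\Bigl(\int(1+y^2)F(y)^2dy\Bigr)^{1/2}\le Cs^3 .
$$
So the quantile coupling of the two sums has error $O(s^3)$. Given each sum, draw its two summands from their conditional law. $\Box$

\begin{thm}\label{thm_coupling}
For every $\rho>0$ there are $c>0$ and $p_0$ with the following property. For $p\ge p_0$ the class $\cP_p(2,100)$ contains two processes $y,y'$ with $|A-A'|\ge c$ and $|a_0-a_0'|\ge c$ that can be coupled so that
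$$
P(y_t\ne y_t')\le p^{-1+\rho}\qquad\text{for all }t>-p .
$$
\end{thm}
\textbf{Proof.} Choose $k\ge2$ with $2/k<\rho$. Since $\pi\le p^{-1+2/k}$, it suffices to make the probability $O(\pi)$.

\emph{Step 1. The innovations.} We define a Markov chain. Given $G_t$, draw independent $\zeta_t$ and $U_t$, independent of the past, with the laws of Lemmas \ref{lem_bulk} and \ref{lem_spike}. Form $\zeta_t'=\zeta_te^{sG_t}$ and $G_t'$ by Lemma \ref{lem_bulk}. Then draw $(G_{t+1},U_t')$ from the conditional law of $(G'',U')$ given $(G',U)=(G_t',U_t)$. The standard normal law of $G_t$ is invariant. Take the stationary two-sided version of the chain.

Suppose that $G_t$ is independent of some collection of earlier pairs $(\zeta_i',U_i')$. By Lemma \ref{lem_bulk}, the variables $\zeta_t'$, $G_t'$, $U_t$ are independent of each other and of this collection. By Lemma \ref{lem_spike}, the same is then true of $\zeta_t'$, $U_t'$, $G_{t+1}$. By induction, the pairs $(\zeta_t',U_t')$ are i.i.d.\ with independent components.

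Put $L_t=sU_t/\beta$ and $L_t'=sU_t'/\beta'$. Their second moments are at most $64C_kc_0$. Fix $c_0$ so that this is at most $1$. Put
$$
\mu=E(\zeta_t+L_t),\quad\mu'=E(\zeta_t'+L_t'),\qquad\xi_t=\frac{\zeta_t+L_t}\mu,\quad\xi_t'=\frac{\zeta_t'+L_t'}{\mu'} .
$$
Both $\mu$ and $\mu'$ are at least $1$. By the Cauchy--Schwarz inequality, both equal $1+O(\sqrt\pi)$.

\emph{Step 2. The models.} Let $X$ be the squared ARCH($p$) process with innovations $\xi_t$ and parameters
$$
a_j=\beta(\varphi-\beta)^{j-1}\quad(1\le j\le p),\qquad a_0=\mu(1-A).
$$
Define $X'$ in the same way from $\xi_t'$, $\beta'$ and $\mu'$. As $p\to\infty$, the persistences tend from below to the distinct limits $1/9$ and $(1+8c_0)/(9+8c_0)\le1/5$. So the persistences are separated, and so are the intercepts.

For large $p$ both innovations have $L^2$ norm at most $5/2$, and both intercepts lie in $[4/5,2]$. By Minkowski's inequality, $X_t$ and $X_t'$ have $L^2$ norm at most $10$. Also $E|\xi_t-1|$ and $E|\xi_t'-1|$ tend to $2/e$. So both processes belong to $\cP_p(2,100)$.

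\emph{Step 3. The volatilities.} Put $V_t=h_t/\mu$ and $V_t'=h_t'/\mu'$, so that
$$
X_t=V_t(\zeta_t+L_t),\qquad X_t'=V_t'(\zeta_t'+L_t').
$$
We claim that
\begin{equation}\label{close}
\delta:=E\bigl|V_t-V_t'e^{sG_t}\bigr|=O(\pi).
\end{equation}

Without the cut-off at lag $p$ we would have $K_j=\beta\varphi^{j-1}$ for $j\ge1$. The cut-off changes $K$ by at most $Ce^{-p/\ell}=O(s^2)$ in $\ell_1$ norm. In particular $\sum_{j\ge1}K_j^2=O(s^2)$. By (\ref{ma}),
$$
V_t-1=\sum_{j\ge1}K_jV_{t-j}(\xi_{t-j}-1).
$$
The terms are orthogonal, so $\|V_t-1\|_{L^2}\le Cs$. For the same reason, replacing $V_{t-j}$ by $1$ on the right costs at most $Cs^2$ in $L^2$. The same applies to $V'$. Therefore
\begin{equation}\label{lin}
V_t=1+\Lambda_t+O(s^2),\qquad V_t'e^{sG_t}=1+\Lambda_t'+sG_t+O(s^2),
\end{equation}
where
$$
\Lambda_t=\beta\sum_{j\ge1}\varphi^{j-1}(\xi_{t-j}-1),\qquad\Lambda_t'=\beta'\sum_{j\ge1}\varphi^{j-1}(\xi_{t-j}'-1).
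$$
Both $\Lambda_t$ and $\Lambda_t'$ are $O(s)$.

Since $\vartheta(1+s^2/2)=\varphi-\beta+O(s^4)$, the two lemmas give
$$
sG_{t+1}=(\varphi-\beta)sG_t-s^2(\zeta_t'-1)+\frac{s^3}2(\zeta_t-1)G_t+\beta\wt L_t-\beta'\wt L_t'+O(s^4).
$$
In the second term substitute $s^2=\beta'-\beta$. Use $E\zeta_t'=1+O(s^2)$ and
$$
\beta(\zeta_t'-1)=\beta(\zeta_t-1)+\beta sG_t+\beta s(\zeta_t-1)G_t+O(s^4).
$$
The result is
$$
sG_{t+1}=\varphi sG_t+\beta\mu(\xi_t-1)-\beta'\mu'(\xi_t'-1)+s\Bigl(\beta+\frac{s^2}2\Bigr)(\zeta_t-1)G_t+O(s^4).
$$
Iterate this relation into the past. The variables $(\zeta_t-1)G_t$ are orthonormal, so their total contribution is $O(s^3\sqrt\ell)=O(s^2)$. The remainders add up to $O(s^4\ell)=O(s^2)$. Hence
$$
sG_t=\mu\Lambda_t-\mu'\Lambda_t'+O(s^2)=\Lambda_t-\Lambda_t'+O(s\sqrt\pi).
$$
Since $s^2\le\pi$, this and (\ref{lin}) prove (\ref{close}).

\emph{Step 4. From closeness to equality.} Put $V_t^\circ=V_t'e^{sG_t}$ and $X_t^\circ=V_t^\circ(\zeta_t+L_t)$. The variable $V_t^\circ$ is determined before $(\zeta_t,L_t)$ is drawn. Also $X_t^\circ=X_t'$ whenever $L_t=L_t'=0$.

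We construct a copy $X^*$ of $X$. For $t\le-p$ put $X_t^*=X_t$ and $V_t^*=V_t$. For $t>-p$ put
$$
V_t^*=\mu^{-1}\bigl(a_0+(\ba*X^*)_t\bigr),\qquad X_t^*=V_t^*(\zeta_t^*+L_t).
$$
Here $\zeta_t^*$ is drawn, using the past, $\zeta_t$ and fresh randomness, so that $(V_t^*\zeta_t^*,V_t^\circ\zeta_t)$ is conditionally a maximal coupling of the exponential laws with means $V_t^*$ and $V_t^\circ$. The pair $(\zeta_t^*,L_t)$ is independent of the past and has the law of $(\zeta_t,L_t)$. So $X^*$ has the law of $X$.

Two distinct exponential densities cross exactly once. Hence the maximal coupling is ordered in the same way as the means, and
$$
E|X_t^*-X_t^\circ|=\mu\delta_t,\qquad\delta_t:=E|V_t^*-V_t^\circ| .
$$
Also $E|X_t-X_t^\circ|=\mu\delta$ and $V_t^*-V_t=\mu^{-1}(\ba*(X^*-X))_t$. Therefore
$$
\delta_t\le\delta+\sum_{j=1}^pa_j(\delta_{t-j}+\delta).
$$
We have $\delta_t=\delta$ for $t\le-p$, and $A\le1/9$. By induction, $\delta_t\le2\delta$ for all $t$.

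The total variation distance between exponential laws with means $x$ and $x'$ is at most $|x-x'|/\max(x,x')$. Moreover $V_t^*\ge8/9$. So for $t>-p$, by (\ref{close}),
$$
P(X_t^*\ne X_t')\le\tfrac98\delta_t+P(L_t\ne0)+P(L_t'\ne0)=O(\pi).
$$
Attaching common random signs to $\sqrt{X_t^*}$ and $\sqrt{X_t'}$ completes the proof. $\Box$

\end{document}
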